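\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}_k^{(m)}}
\newcommand{\IR}{\mathcal{IR}}
\newcommand{\Fb}{\bar F}

\title{\bf A Short Proof of the Heavy-Tailed Limits\\ for Medium Size Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary M/G/1 queue with load $\rho<1$ and
intermediately regularly varying job sizes, and a job that is smaller
than exactly $k$ of its $m$ predecessors, for fixed $m\ge k\ge 0$.
Jelenkovi\'c, Kang and Tan proved that the sojourn time tail of this job
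corresponds to a constant service rate. The rate is $(1-\rho)/(k+1)$
under processor sharing (PS) and foreground background processor sharing
(FBPS), and $1-\rho$ under shortest remaining processing time first
(SRPT).

We give one short proof for all three disciplines. It uses two sample
path inequalities, a Chernoff bound and the law of large numbers,
together with the classical geometric law of the PS queue length. The
original assumption of a finite moment of order greater than one is not
needed.

\vspace{0.4cm}
\noindent\textbf{Keywords}: M/G/1 queue, PS, FBPS, SRPT, sojourn time,
slowdown, intermediate regular variation, medium size jobs
\end{abstract}

\section*{Introduction}

When job sizes are heavy-tailed, the frequency of long delays depends
strongly on the scheduler. If jobs are served in order of arrival, one
very large job delays everything behind it. Processor sharing (PS),
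foreground background processor sharing (FBPS) and shortest remaining
processing time first (SRPT) avoid this effect. In an M/G/1 queue with
load $\rho<1$ and power law job sizes, the sojourn time $V$ and the size
$B$ of a job satisfy $\Pr[V>x]\sim\Pr[B>(1-\rho)x]$ under all three.

For PS, this equivalence was derived from transforms by \cite{ZB00}.
Using conditional moments, \cite{NQ02} extended it to FBPS, to SRPT and
to intermediately regularly varying sizes, and \cite{JM03} gave a sample
path proof for PS. A general criterion based on the law of large numbers
is due to \cite{GRZ04}, and \cite{NWZ08} treated FBPS and SRPT with
renewal arrivals. For surveys see \cite{BBNZ03,BNZ06}; for later work on
other schedulers and on multiple servers see \cite{SKBDW20,LHS26}.

The three disciplines can be told apart by looking at medium size jobs.
In their Theorem~1.2, \cite{JKT08} restrict attention to a job that is
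smaller than exactly $k$ of the $m$ jobs before it. They show that the
rate $1-\rho$ persists under SRPT but is divided by $k+1$ under PS and
FBPS. The probabilities in question are of order $\Pr[B>x]^{k+1}$, so the
unconditional equivalence does not determine them. Their proof, the only
one known to us, treats the disciplines in turn and splits each upper
bound into four terms. It imports from \cite{JM03} both a large deviation
estimate for workloads with truncated jobs (Lemma~3.2(i) there) and the
lower bound argument for PS. For SRPT it also needs a coupling lemma, an
exponential bound on busy periods, and the optimality of the SRPT queue
length.

In this paper we prove that theorem without these tools, and with no
moment assumption beyond a finite mean. We study the slowdown $V/b$ of a
job of size $b$, given its rank among its predecessors. First, the
slowdown has an exponential tail, uniformly in $b$. This takes a single
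Chernoff bound, because the PS queue length controls the delay caused by
earlier jobs under all three disciplines. Second, the slowdown converges
in probability to a constant as $b\to\infty$. This follows from a sample
path inequality of the form $\Delta\le\rho\Delta+\text{error}$, which
gives the upper and lower bounds together.

Several ingredients are borrowed. The plan of combining a law of large
numbers with a bound for small jobs is that of \cite{GRZ04} and
\cite{NWZ08}; see also the proof of Theorem~4.2 of \cite{LHS26}. Our last
step also resembles the lemma of \cite{Bre65} on tails of products.
Without conditioning on the rank, the limit of the slowdown was studied
by \cite{HSW02}, and bounds on its moments under PS that are uniform in
the job size were given by \cite{CBB06}. The PS case of inequality
\eqref{eq:path} below, and its use with the geometric queue length, come
from \cite{JM03} and \cite{JKT08}. The busy period argument for the other
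two cases is standard; for SRPT see \cite{SM66,NZ06}. Our contribution is
the common treatment of the three disciplines in Lemmas~\ref{lem:exp}
and~\ref{lem:lln}.

Subsection~\ref{ss:def} describes the model, and
Subsection~\ref{ss:main} states and proves the theorem.
Section~\ref{s:con} concludes. An elementary computation with order
statistics is left to the Appendix.

\section{Sojourn Time Tails of Medium Size Jobs}

\subsection{Definitions and Preliminary Facts}\label{ss:def}

Job $i\in\mathbb Z$ arrives at time $T_i$ and has size $B_i$, with
$T_0=0$. The interarrival times are i.i.d.\ exponential with rate
$\lambda$. The sizes are i.i.d.\ with distribution function $F=1-\Fb$ and
are independent of the arrival times. We call job $0$ the \emph{labeled}
job, and write $B=B_0$ for its size and $V$ for its sojourn time. The
server has unit speed, $\rho=\lambda\E B<1$, and the queue is stationary.

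PS divides the server equally among all jobs present. FBPS divides it
equally among those with the least attained service. SRPT serves the job
with the least remaining work, breaking ties by order of arrival. Jobs of
size zero leave at once. We run the three disciplines on the same input,
so they have the same workload and the same finite busy periods. They
also share the following property:
\begin{equation}\label{eq:P}
\text{while job $i$ is present, no job receives more than $B_i$ units of
service.}
\end{equation}
Indeed, under PS no job is served faster than job $i$. Under FBPS
(respectively SRPT), a job can be served in the presence of job $i$ only
while its attained service (respectively remaining work) is at most
$B_i$.

We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$, and $f(x)\sim g(x)$
means that $f(x)/g(x)\to1$ as $x\to\infty$.

\begin{definition}
The job size is intermediately regularly varying, $B\in\IR$, if $\Fb$ is
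positive and
\begin{equation}\label{eq:IR}
\lim_{\eta\uparrow1}\limsup_{x\to\infty}\frac{\Fb(\eta x)}{\Fb(x)}=1.
\end{equation}
\end{definition}

Since $\Fb$ is monotone, \eqref{eq:IR} implies
\begin{equation}\label{eq:long}
\Fb(x+y)\sim\Fb(x)\quad\text{for every fixed real $y$.}
\end{equation}

\begin{definition}
Fix $m\ge k\ge0$. The jobs $-m,\dots,-1$ are the predecessors. A
predecessor is large if its size exceeds $B$, and small otherwise. We
denote by $\A$ the event that exactly $k$ predecessors are large, and set
$G(x)=\Pr[B>x,\A]$.
\end{definition}

Let $D=-T_{-m}$. Let $W$ be the workload that job $-m$ finds on arrival,
and let $L$ be the number of jobs that it finds \emph{in the PS queue},
whichever discipline is under study. The number of jobs found by an
arrival to the stationary M/G/1 PS queue is geometric for every size
distribution with $\rho<1$ (see Section~3.3 of \citealp{Kel79}), so
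\begin{equation}\label{eq:geo}
\Pr[L=n]=(1-\rho)\rho^n,\qquad n\ge0.
\end{equation}
The triple $(L,W,D)$, the vector $(B_{-m},\dots,B_0)$ and the input after
time $0$ are mutually independent.

For $b>0$ with $F(b)>0$, let $\Pr_b$ denote the conditional law given
$B=b$ and $\A$; the other $b>0$ form an $F$-null set and are ignored.
Under $\Pr_b$, the positions of the $k$ large predecessors are chosen
uniformly. The sizes of the large and small predecessors are then drawn
independently from $F$ conditioned on $(b,\infty)$ and on $[0,b]$,
respectively. The rest of the input is independent of these choices and
keeps its original law.

\subsection{The Conditional Limits}\label{ss:main}

The discipline enters the result only through the constants
\[
\kappa=\begin{cases}k&\text{for PS and FBPS},\\ 0&\text{for SRPT},\end{cases}
\qquad\qquad \gamma=\frac{\kappa+1}{1-\rho}.
\]

\begin{theorem}\label{thm:main}
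If $B\in\IR$ and $\rho<1$, then under PS, FBPS or SRPT, for fixed
$m\ge k\ge0$ and as $x\to\infty$,
\[
\Pr\left[V>x,\A\right]
\sim\Pr\left[B>\frac{(1-\rho)x}{\kappa+1},\A\right]
\sim\frac1{k+1}\binom mk
\Pr\left[B>\frac{(1-\rho)x}{\kappa+1}\right]^{k+1}.
\]
\end{theorem}

\begin{remark}
This is Theorem~1.2 of \cite{JKT08} without the hypothesis that
$\E B^\alpha<\infty$ for some $\alpha>1$. For example, the tail
$\Fb(x)\sim1/(x\log^2x)$ is now allowed. The case $m=0$ is the
unconditional equivalence $\Pr[V>x]\sim\Pr[B>(1-\rho)x]$.
\end{remark}

We use three lemmas, all under the assumptions of the theorem. The first
is contained in Lemma~1.1 of \cite{JKT08}; we give a short proof in the
Appendix.

\begin{lemma}\label{lem:G}
As $x\to\infty$,
$\displaystyle G(x)\sim\frac1{k+1}\binom mk\Fb(x)^{k+1}$.
\end{lemma}

\begin{lemma}\label{lem:exp}
There are constants $H,\xi>0$, depending only on $\rho$ and $m$, such
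that $\Pr_b[V>tb]\le He^{-\xi t}$ for all $b$ and all $t\ge0$.
\end{lemma}

\begin{proof}
We claim that, under each discipline, $V>x\ge0$ implies
\begin{equation}\label{eq:path}
x\le(L+m+2)b+\sum_{0<T_i\le x}B_i\wedge b.
\end{equation}
Under PS, the labeled job finds at most $L+m$ jobs. The server is busy on
$[0,x]$, and by \eqref{eq:P} it gives each job $i$ at most $B_i\wedge b$
during this interval. This proves \eqref{eq:path} for PS.

For the other two disciplines, call a job \emph{urgent} while its
attained service is less than $b$ (FBPS), or while its remaining work is
at most $b$ (SRPT). Urgent jobs have priority over all others, job $i$
receives at most $B_i\wedge b$ while urgent, and the labeled job is
urgent until it leaves. Let $s\le0$ be the supremum of the negative times
at which no urgent job is present. Then the server works on urgent jobs
throughout $(s,x)$. All of them arrive in $[s,x]$, except that under SRPT
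the one job in service just before $s$ may turn urgent at $s$. Counting
$b$ for this job and $b$ for the labeled job, we get
\[
x-s\le 2b+\sum_{s\le T_i<0}B_i\wedge b+\sum_{0<T_i\le x}B_i\wedge b.
\]
The first sum depends only on the input, so we may estimate it in the PS
queue. Those of its jobs that leave the PS queue by time $0$ have total
size at most $-s$, and there are at most $L+m$ others. Hence the sum is
at most $-s+(L+m)b$, which proves \eqref{eq:path}.

Now fix $\theta>0$ with $\rho e^\theta<1$. By \eqref{eq:geo},
$H=\E e^{\theta(L+m+2)}$ is finite. The sum in \eqref{eq:path} is
compound Poisson and independent of $L$. Thus, for $x=tb$, the Chernoff
bound with parameter $\theta/b$ gives
\[
\Pr_b[V>tb]
\le H\exp\left(-\theta t+\lambda tb\,
   \E\left[e^{\theta(B_1\wedge b)/b}-1\right]\right)
\le He^{-\theta(1-\rho e^\theta)t},
\]
where we used $e^y-1\le ye^\theta$ for $0\le y\le\theta$.
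\end{proof}

\begin{lemma}\label{lem:lln}
For every $\epsilon>0$, $\Pr_b[|V-\gamma b|>\epsilon b]\to0$ as
$b\to\infty$.
\end{lemma}

\begin{proof}
Let $X(t)$ be the work arriving in $(0,t]$. For $0\le u\le b$, let
$\tau(u)$ be the first time at which the labeled job has attained service
$u$, so that $\tau(0)=0$ and $\tau(b)=V$. Define the finite random
variables
\[
\Delta=\sup_{0\le u\le b}|\tau(u)-\gamma u|,\qquad
M=\sup_{0\le t\le V}|X(t)-\rho t|.
\]
Note that $M>0$, since $X$ vanishes near $0$. The server is busy on
$[0,V]$, so
\begin{equation}\label{eq:balance}
\tau(u)=u+S_-(u)+S_+(u),
\end{equation}
where $S_-(u)$ and $S_+(u)$ are the amounts of service given during
$[0,\tau(u)]$ to the jobs $i<0$ and $i>0$, respectively.

\emph{1. Earlier jobs.} Under PS and FBPS, a large predecessor receives
between $u-D$ and $u$ during $[0,\tau(u)]$. For the upper bound, it is
served no faster than the labeled job (PS), or only while its attained
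service is at most $u$ (FBPS). For the lower bound, the labeled job never
exceeds, in attained service, an earlier job that is still present. Hence
the predecessor, whose size exceeds $u$, has attained at least $u$ by
time $\tau(u)$, and at most $D$ of this before time $0$.

Under SRPT, we work on the event that all large predecessors have size
greater than $b+D$. Its probability is $\E[(\Fb(b+D)/\Fb(b))^k]$, which
tends to $1$ by \eqref{eq:long} and bounded convergence. On this event,
each large predecessor has more than $b$ remaining at time $0$, so it is
not served during $[0,V]$.

In all cases, therefore,
\begin{equation}\label{eq:old}
|S_-(u)-\kappa u|\le Y,
\end{equation}
where $Y$ is $W+kD$ plus the total size of the small predecessors.

\emph{2. Later jobs.} The size of a job arriving in $(0,V]$ is a jump of
$X(t)-\rho t$, so it is at most $2M$. Put $v=(u-3M)^+$. If $v>0$, the
labeled job receives $3M$ during $[\tau(v),\tau(u)]$, so by \eqref{eq:P}
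every job arriving in $(0,\tau(v)]$ has left by time $\tau(u)$. If $v=0$,
there are no such jobs. Hence
\[
X(\tau(v))\le S_+(u)\le X(\tau(u)).
\]
For every $w\in[0,b]$ we have
$|X(\tau(w))-\rho\gamma w|\le M+\rho\Delta$. Taking $w=v$ and $w=u$, and
using $u-v\le3M$, we obtain
\begin{equation}\label{eq:new}
|S_+(u)-\rho\gamma u|\le(1+3\gamma)M+\rho\Delta.
\end{equation}

\emph{3. The limit.} Since $\gamma=1+\kappa+\rho\gamma$, relations
\eqref{eq:balance}--\eqref{eq:new} give
$\Delta\le Y+(1+3\gamma)M+\rho\Delta$. Thus
\begin{equation}\label{eq:contract}
|V-\gamma b|\le\Delta\le\frac{Y+(1+3\gamma)M}{1-\rho}.
\end{equation}
Here $Y/b\to0$ in $\Pr_b$-probability, because the law of $W+kD$ does not
depend on $b$ and a small predecessor has mean size at most
$\E B_1/F(b)$. For $\delta,t>0$, Lemma~\ref{lem:exp} gives
\[
\Pr_b[M>\delta b]\le He^{-\xi t}
+\Pr\Big[\sup_{0\le y\le tb}|X(y)-\rho y|>\delta b\Big].
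\]
The last term vanishes as $b\to\infty$, since $X(y)/y\to\rho$ almost
surely. Letting $t\to\infty$ shows that $M/b\to0$ in $\Pr_b$-probability
as well, and the lemma follows from \eqref{eq:contract}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The second equivalence is Lemma~\ref{lem:G}, and the first reads
$\Pr[V>x,\A]\sim G(x/\gamma)$. By Lemma~\ref{lem:G}, the monotone
function $G$ is positive and inherits property \eqref{eq:IR} from $\Fb$.
In particular, $\sup_{x\ge0}G(x/2)/G(x)=2^p$ for some finite $p$, and
iteration gives
\begin{equation}\label{eq:poly}
G(x/c)\le(2c)^pG(x),\qquad x\ge0,\ c\ge1.
\end{equation}
Fix $0<\epsilon<\gamma-1$. Conditioning on $B$ and applying
Lemma~\ref{lem:lln}, we have
\[
r(x):=\Pr\left[B>x,\ |V-\gamma B|>\epsilon B,\ \A\right]=o(G(x)).
\]
By \eqref{eq:poly}, also $r(x/c)=o(G(x))$ for each fixed $c\ge1$.

The definition of $r$ gives the \emph{lower bound}
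\[
\Pr\left[V>x,\A\right]\ge
G\Big(\frac{x}{\gamma-\epsilon}\Big)-r\Big(\frac{x}{\gamma-\epsilon}\Big).
\]
For the \emph{upper bound}, fix an integer $N\ge1$. If $V>x$ and
$B\le x/N$, then for some $n\ge N$ we have $x/(n+1)<B\le x/n$, and so
$V>nB$. Hence, by Lemma~\ref{lem:exp},
\[
\Pr\left[V>x,\A\right]\le
G\Big(\frac{x}{\gamma+\epsilon}\Big)+r\Big(\frac xN\Big)
+\sum_{n\ge N}He^{-\xi n}\,G\Big(\frac{x}{n+1}\Big).
\]
By \eqref{eq:poly}, the sum is at most
$G(x)\sum_{n\ge N}He^{-\xi n}(2n+2)^p$, and this series converges. Divide
both bounds by $G(x/\gamma)\ge G(x)$, and let $x\to\infty$, then
$N\to\infty$, then $\epsilon\downarrow0$. By property \eqref{eq:IR} for
$G$, both tend to $1$.
\end{proof}

\section{Conclusion}\label{s:con}

In the stable M/G/1 queue with intermediately regularly varying sizes,
the conditional limits of \cite{JKT08} follow from two properties of the
slowdown: a uniform exponential tail and convergence in probability.
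Neither requires a moment beyond the mean. The difference between the
limits arises only in \eqref{eq:old}. With probability tending to one,
each large predecessor keeps pace with the labeled job under PS and FBPS,
and waits for it under SRPT.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:G}}

Given $B=b$, the number of large predecessors is binomial. Since
$F(b)\to1$,
\[
G(x)=\binom mk\int_{(x,\infty)}\Fb(b)^kF(b)^{m-k}\,dF(b)
\sim\binom mk\int_{(x,\infty)}\Fb(b)^k\,dF(b).
\]
Consider the event that $k+1$ independent copies of $B$ all exceed $x$.
At most one copy is strictly smaller than all the others, and at least
one is a minimum. By symmetry, and since $\Pr[B\ge b]\le\Fb(b-1)$,
\[
\int_{(x,\infty)}\Fb(b)^k\,dF(b)\le\frac{\Fb(x)^{k+1}}{k+1}
\le\int_{(x,\infty)}\Fb(b-1)^k\,dF(b).
\]
The two integrals are asymptotically equivalent by \eqref{eq:long}.
\qed

\end{document}
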